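# Exact Sampling of Linear Extensions in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampling problem behind pure differentially private counting of $d$ partially ordered bits. Our main result is an algorithm that draws an exactly uniform linear extension of any $d$-element poset in expected time $\tilde O(d^2)$. This improves Huber's $O(d^3\log d)$ bound from 2006 and is optimal up to logarithmic factors. It yields an $\varepsilon$-differentially private mechanism with the same running time, whose expected error in the induced norm is at most twice that of the $K$-norm mechanism.

## 1 Introduction

Pure differential privacy [DMNS06] constrains the probability of every output, however unlikely. A noise sampler that is accurate only in total variation may therefore fail to be private. Exact sampling is easy for product noise, but it is a real obstacle when the noise is fitted to the structure of the data.

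Consider a survey in which some questions can be answered "yes" only if certain others were. Each response is a binary vector that respects a partial order. Joseph, Ribero, and Yu [JRY24] proposed counting such vectors with noise shaped by that order, and stated an exact $O(d^2)$-time sampler for it. Their sampler builds a pair of linear extensions by inserting one element at a time.

That procedure is biased (Section 3.6). It leaves open whether order-shaped noise can be sampled exactly in about the time needed to read the order. Even for a single linear extension, the best exact algorithm has been cubic.

### 1.1 Contributions

We sample an exactly uniform linear extension of any poset in expected time $\tilde O(d^2)$ (Theorem 3.13). Every exact sampler must read $\Omega(d^2)$ entries of the input (Theorem 3.15). Two samples give a pure private counting mechanism (Lemma 3.1). Its noise is a substitute for the $K$-norm noise of [JRY24]; we do not sample their poset ball itself.

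The sampler anneals between the order polytope and a tiny cube. Once the annealing has removed about $h$ nats of volume, its next phase takes $\tilde O(dh)$ Markov chain moves. A move naively costs $d$, and $h$ grows to $d$. Our main idea is to learn convex potentials that remove only $O(h)$ nats but cut the cost of a move to $\tilde O(d/h)$. Every phase then costs $\tilde O(d^2)$. A final rejection step is exact even when the learning fails.

### 1.2 Related Work

Bubley and Dyer [BD99] sample linear extensions approximately in time $O(d^3\log d)$, and Huber [H06] matches this bound exactly. Wang [W26] recently obtained an approximate sampler in time $O(d^2\log d)$ from the shuffle of Ayyer, Schilling, and Thiéry [AST17]. Applying the generic approximate-to-exact reduction of [GLMP24] to that shuffle returns to cubic time.

We use Wang's entropy contraction as a black box. Our Markov process moves along the same promotion paths as Wang's, with convex potentials and random stopping added. The stopping rule draws on slice sampling [N03] and event-chain Monte Carlo [MKK14]. We also borrow annealed importance sampling [N01], the convexity argument for short cooling schedules [SVV09], lower tail bounds for convex functions [PV19], fingerprint counting [KW82], and the Bernoulli race [DHKN17]. Earlier exact samplers based on Bernoulli factories include [FH12, LDL14].

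## 2 Preliminaries

Let $L=\lceil\ln d\rceil$, and let $\tilde O$ hide powers of $L$. We assume $d$ exceeds an absolute constant, since smaller posets can be handled by enumeration. Arithmetic, comparisons, $\exp$, $\ln$, and drawing a uniform real each take unit time. "With high probability" means with probability $1-O(d^{-10})$.

### 2.1 Differential Privacy

**Definition 2.1** ([DMNS06]). A mechanism is *$\varepsilon$-DP* if adding or removing one record changes the probability of each set of outputs by a factor of at most $e^\varepsilon$.

For a sum of records in $\mathbb R^d$, the *induced norm* has as its unit ball the convex hull of the possible records and their negatives. The *$K$-norm mechanism* [HT10] adds noise with density proportional to $e^{-\varepsilon\|x\|}$. This noise has expected norm $d/\varepsilon$.

### 2.2 Partially Ordered Data

As in [JRY24], a poset $P$ on $d$ elements is given by the $d\times d$ matrix of its order relation. If $a\prec c$, then $a$ is a *child* of $c$ and $c$ is a *parent* of $a$. The pair is a *cover* if no element lies strictly between them.

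**Definition 2.2.** A *linear extension* lists $P$ with children before parents. We write $e(P)$ for the number of linear extensions. The *order polytope* is
$$\mathcal O(P)=\{x\in[0,1]^P: x_a\le x_c\text{ whenever }a\prec c\},$$
and $\pi$ is the uniform distribution on it.

The records are the binary points of $\mathcal O(P)$, which are its vertices [S86]. A sample from $\pi$ consists of $d$ independent uniform values, sorted and assigned along an independent uniform linear extension.

### 2.3 Sampling Tools

Let $\tau_i$ swap positions $i$ and $i+1$ of a linear extension if they hold incomparable elements. Let $U_j$ apply $\tau_{j-1},\dots,\tau_1$ in turn, and let the kernel $\mathsf K$ apply $U_j$ for uniform $j\in[d]$.

**Lemma 2.3** ([W26, Theorem 1.1]). For every distribution $\mu$ on linear extensions, $\mathrm{KL}(\mu\mathsf K\,\|\,\mathrm{unif})\le(1-1/d)\,\mathrm{KL}(\mu\,\|\,\mathrm{unif})$.

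Appendix A derives the following consequence.

**Lemma 2.4.** There is a symmetric kernel $\mathsf H$ on linear extensions that can be run in expected time $\tilde O(d^2)$ and has all entries in $(1\pm d^{-10})/e(P)$.

**Lemma 2.5** ([H16]). Fix $C>1$ and $\zeta>0$. Given a coin of unknown bias $q$ with $Cq\le1-\zeta$, a coin of bias $Cq$ can be flipped using $O(1)$ expected flips and operations.

## 3 An Efficient Mechanism

### 3.1 Order Cone Noise

Draw a uniform linear extension $\sigma$ and independent standard exponentials $\xi_1,\dots,\xi_d$. Set $Y_{\sigma(k)}=(\xi_1+\dots+\xi_k)/\varepsilon$, and let $Y'$ be an independent copy of $Y$.

**Lemma 3.1.** Adding $Y-Y'$ to the sum of the records is $\varepsilon$-DP, and $\mathbb E\|Y-Y'\|\le 2d/\varepsilon$ in the induced norm.

*Proof.* The density $\phi$ of $Y$ is proportional to $e^{-\varepsilon\max y}$ on the cone of nonnegative order-preserving vectors. Hence $\phi(y+v)\ge e^{-\varepsilon}\phi(y)$ for every $y\in\mathbb R^P$ and every record $v$. The noise density $\psi(x)=\int\phi(x+y)\phi(y)\,dy$ therefore satisfies $\psi(x+v)\ge e^{-\varepsilon}\psi(x)$. Since $\psi$ is even, the same holds for $-v$, which proves privacy. Finally, $Y/\max Y\in\mathcal O(P)$, so $\mathbb E\|Y\|\le\mathbb E\max Y=d/\varepsilon$. ∎

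It now suffices to sample $\sigma$.

### 3.2 Ladders

We next reduce exact sampling to building an annealing schedule that works with constant probability.

**Definition 3.2.** A *ramp* is a function $\beta(x_a-t)_+^2$ (rising) or $\beta(t-x_a)_+^2$ (falling), with $\beta>0$. A *model* consists of a finite sum $V$ of ramps and order-preserving *walls* $l,u\in[0,1]^P$ such that $\Omega=\{x\in\mathcal O(P):l\le x\le u\}$ has nonempty interior. We identify it with the distribution $\nu\propto e^{-V}\mathbf 1_\Omega$. Its *price* is
$$\operatorname{pr}(\nu)=-\ln\mathbb E_\pi[e^{-V}\mathbf 1_\Omega].$$
A pair $a\prec c$ is *separated* if $u_a\le l_c$.

Any walls can be tightened to order-preserving ones in time $O(d^2)$ without changing $\Omega$. We always do so. We will use three facts about prices:

- $\nu\le e^{\operatorname{pr}(\nu)}\pi$, since $V\ge0$.
- $\mathbb E_\nu V=\operatorname{pr}(\nu)-\mathrm{KL}(\nu\|\pi)\le\operatorname{pr}(\nu)$.
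- Adding $U$ to $V$ raises the price by at most $\mathbb E_\nu U$, by Jensen's inequality.

**Definition 3.3.** A *ladder* is a sequence of models $\pi=\mu_0,\dots,\mu_N$, called *rungs*, with $N\le d^2$. Their unnormalized densities $f_k=e^{-V}\mathbf 1_\Omega$ must decrease pointwise in $k$. Each rung after the first comes with a jump process of spectral gap at least $1$ whose jumps carry nonnegative *charges*. Started from its rung, this process must be invariant under time reversal, charges included.

A *descent* starts at some $x_0$ with weight $W=1$. For $k=0,\dots,N-1$, it multiplies $W$ by $f_{k+1}(x_k)/f_k(x_k)$ and stops if $W=0$. Otherwise it runs the process of $\mu_{k+1}$ for time $20L$ to reach $x_{k+1}$. An *ascent* draws $x_N\sim\mu_N$ and runs the same processes in the opposite order. Its weight is defined by the same product.

Set $\eta=L^{-5}$ and $B=d^2L^{C_0}$, where $C_0$ is a large absolute constant. Write $r_k=d\mu_{k+1}/d\mu_k$ and $z=e^{-\operatorname{pr}(\mu_N)}$.

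**Definition 3.4.** A ladder is *usable* if ascents and descents, aborted when their total charge exceeds $B$, take expected time $\tilde O(d^2)$. It is *good* if

1. $r_k\le2$ for all $k$, and $\sum_k(\mathbb E_{\mu_k}r_k^2-1)\le\eta$;
2. running each rung's process in stationarity for time $20L$ gives total expected charge at most $\eta B$.

**Lemma 3.5.** For any ladder, an ascent read backward has density $W/z$ with respect to a descent from $\pi$. If the ladder is good, then with probability $1-O(\eta)$ that descent has $W\in[z/2,2z]$ and charge at most $B$. Its endpoint is then within total variation distance $O(\eta)$ of $\mu_N$.

The proof is a standard annealing calculation and appears in Appendix A.

**Lemma 3.6.** Suppose an algorithm with expected time $\tilde O(d^2)$ always either fails or returns a usable ladder, and returns a good ladder with probability at least $1/2$. Then an exactly uniform linear extension can be sampled in expected time $\tilde O(d^2)$.

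*Proof.* Fix a linear extension $\sigma_0$, any usable ladder, and any number $\tilde z>0$. We define two subroutines.

- **Coin**$(\sigma)$ moves $\sigma$ by $\mathsf H$, draws $x_0\in\mathcal O(P)$ uniformly among points with the resulting order, and descends. If the charge is at most $B$, it shows heads with probability $\min(1,W/\tilde z)$. Otherwise it shows tails.
- **Propose** ascends. If the charge is at most $B$, it succeeds with probability $\min(1,\tilde z/W)$. On success, it outputs the order of $x_0$ moved by $\mathsf H$.

Let $g(\sigma)$ be the probability of heads, and let $\bar g$ be its mean over $\sigma$. Lemma 2.4 gives $g(\sigma)\in(1\pm d^{-10})\bar g$. We also have
$$(W/z)\min(1,\tilde z/W)=(\tilde z/z)\min(1,W/\tilde z).$$
By Lemma 3.5 and the symmetry of $\mathsf H$, Propose therefore outputs $\sigma$ with probability exactly $\tilde z\,g(\sigma)/(z\,e(P))$.

To cancel the factor $g(\sigma)$, run a race. Choose $\sigma$ or $\sigma_0$ with equal probability, flip its coin, and repeat until heads. This takes $O(1/\bar g)$ expected flips. The choice $\sigma_0$ wins with probability
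$$q=\frac{g(\sigma_0)}{g(\sigma)+g(\sigma_0)}\le0.51.$$
Draw $n\ge1$ with probability $\frac12(2/3)^n$. Accept $\sigma$ if $n$ coins of bias $3q/2$ all show heads (Lemma 2.5). The acceptance probability is
$$\frac12\sum_{n\ge1}q^n=\frac{g(\sigma_0)}{2g(\sigma)}.$$
Thus, whenever $\bar g>0$, the first accepted proposal is exactly uniform. It takes $O(1/\bar p+1/\bar g)$ expected subroutine calls, where $\bar p=\tilde z\bar g/z$ is the success probability of Propose.

It remains to choose the ladder and $\tilde z$. An *attempt* builds a ladder and lets $\tilde z$ be the weight of one descent started as in Coin$(\sigma_0)$. It then calls Propose and Coin$(\sigma_0)$ once each. It *passes* if nothing fails or aborts, $\tilde z>0$, Propose succeeds, and the coin shows heads. We sample as above, with fresh randomness, from the first attempt that passes.

For a good ladder, Lemma 3.5 gives $\tilde z\in[z/2,2z]$ with constant probability, and then $\bar g,\bar p=\Omega(1)$. So the expected number of attempts is $O(1)$. Given any ladder and $\tilde z$, an attempt passes with probability at most $2\bar p\bar g$. It therefore contributes $O(\bar p\bar g(1/\bar p+1/\bar g))=O(1)$ expected calls to the sampling phase. ∎

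### 3.3 The Slide Process

We now give every model a process with spectral gap at least $1$.

Fix $x\in\Omega$ and mark an *active* element $a$. To slide up, raise $x_a$ until it meets a parent $c$, then make $c$ active and continue. The slide ends when the active element reaches its upper wall. Sliding down is the inverse operation.

Outside a null set, slides partition the marked points $(x,a)$ into *lines*. We parametrize a line by the value $t$ of the active coordinate. The active elements along a line form a chain, and the set $y$ of the other $d-1$ values stays fixed. Lebesgue measure on marked points is thus $dy\,dt$, summed over the finitely many lines with a given $y$.

Write $V=\sum_aV_a(x_a)$. At a marked point, let $A^+$ and $A^-$ be the sums of the absolute slopes of the active element's rising and falling ramps, and let $A=A^++A^-$. Given $\theta\ge1$, define
$$\alpha=A^++\theta A,\qquad\gamma=A^-+\theta A,\qquad R=(\alpha+\gamma)/V_a''.$$
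We set $R=0$ where $V_a''=0$ and at the two ends of a line. Note that $\alpha-\gamma=V_a'$.

**Definition 3.7.** In the *slide process*, each element $a$ chooses intervals $[p,q]$ on the line through $(x,a)$ in three ways.

- At rate $1$, it finds $q$ by sliding up from $x_a$ and stopping with hazard $\alpha$. It finds $p$ by sliding down from $x_a$ with hazard $\gamma$. A slide also stops at the end of the line.
- At rate $\alpha R$, it sets $q=x_a$ and finds $p$ as above.
- At rate $\gamma R$, it sets $p=x_a$ and finds $q$ as above.

The process then jumps to a point of the line drawn in proportion to
$$\omega_{p,q}=\mathrm{Leb}_{[p,q]}+R(p)\delta_p+R(q)\delta_q.$$

Every ramp $\psi$ satisfies $(\psi')^2=2\psi\psi''$, so Cauchy–Schwarz gives $A^2\le2V_aV_a''$. Also, both hazards are at least $\theta A$. Hence, from any state,
$$\text{total jump rate}\le d+18\theta^2V(x),\qquad \mathbb E\int_p^qA\,dt\le\frac2\theta.\tag{1}$$

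**Lemma 3.8.** The slide process is reversible for $\nu$, even when each jump is labeled by its interval. Its Dirichlet form $\mathcal E$ satisfies $\operatorname{Var}_\nu f\le\mathcal E(f)$.

*Proof.* Fix a line and let $m(t)$ be the density of $\nu$ along it. Since $m'=(\gamma-\alpha)m$, the quantity
$$S(p,q)=m(t)\exp\Big(-\int_p^t\gamma-\int_t^q\alpha\Big)$$
does not depend on $t\in[p,q]$. Define a measure on intervals by
$$\mathcal C(dp,dq)=S(p,q)\,\big(\gamma(p)\,dp+\delta_{\rm bottom}\big)\big(\alpha(q)\,dq+\delta_{\rm top}\big).$$
In each case of Definition 3.7, the stationary rate of choosing $[p,q]$ from $t$ is $\mathcal C(dp,dq)\,\omega_{p,q}(dt)$. Given the interval, the origin and destination of a jump are therefore independent and identically distributed. This proves reversibility. Integrating $\mathcal C$ over all lines gives
$$\mathcal E(f)=\int d\mathcal C\int(f-\bar f)^2\,d\omega_{p,q},$$
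where $\bar f$ is the $\omega_{p,q}$-average of $f$.

Each stopping law has total mass one. So, for $\phi$ vanishing at the ends of a line, we have on that line
$$\int d\mathcal C\int_p^q\phi=\int\phi m,\qquad\int\phi(q)\,d\mathcal C=\int\phi\alpha m,\qquad\int\phi(p)\,d\mathcal C=\int\phi\gamma m.\tag{2}$$

It suffices to treat bounded $f$ with mean zero. Lemma A.1 provides a vector field $v\in H^1(\Omega)$, tangent to the boundary, with
$$\sum_a(\partial_av_a-V_a'v_a)=f,\qquad\sum_a\mathbb E_\nu\big[(\partial_av_a)^2+V_a''v_a^2\big]\le\mathbb E_\nu f^2.\tag{3}$$
Tangency means that $v_a=v_c$ on a facet $x_a=x_c$, and that $v_a=0$ on a wall of $a$. On almost every line, the active component $v(t)$ is therefore absolutely continuous and vanishes at both ends. By (2) and (3),
$$\mathbb E_\nu f^2=\int d\mathcal C\,\Big[\int_p^qfv'\,dt-f(q)v(q)+f(p)v(p)\Big].$$
The bracket is unchanged if we replace $f$ by $f-\bar f$. Apply Cauchy–Schwarz with weights $\omega_{p,q}$, omitting the terms at the ends of a line, which vanish:
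$$(\mathbb E_\nu f^2)^2\le\mathcal E(f)\int d\mathcal C\,\Big[\int_p^q(v')^2dt+\frac{v(q)^2}{R(q)}+\frac{v(p)^2}{R(p)}\Big].$$
By (2) and the definition of $R$, the last integral is at most the left side of the inequality in (3). It is thus at most $\mathbb E_\nu f^2$. ∎

### 3.4 Guards

The ladder is built in *levels* $i=1,2,\dots$, continuing while $h=L^{3i}\le d$. Level $i$ has parameters
$$\theta=\sqrt{d/h},\qquad w=\theta^{-3}L^{-5},\qquad\Delta=\theta^2L^3,\qquad\delta=d^{-100i}.$$
It starts from a model with the following properties, all of which $\pi$ has for $i=1$.

- **(a)** The price is at most $h$.
- **(b)** Every element has at most $\Delta$ unseparated parents and at most $\Delta$ unseparated children.
- **(c)** The walls are multiples of $\delta$, and $V$ is $\frac1{2\delta}$-Lipschitz on $\Omega$ for the $\ell_\infty$ norm.

The level first adds a collection of ramps, its *guard*, that makes later jumps cheap. Let $s_j=d\,2^{-j}$, and let $J=O(L)$ be the least index with $s_J\le d^{-3}$. Let $E_0$ be the set of unseparated pairs.

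Round $j=0,\dots,J-1$ starts with walls $l^j,u^j$ and a set $E_j$ of pairs $a\prec c$ satisfying $u^j_a-l^j_c\le s_j$. Define
$$F_{c,t}(x)=s_j^{-2}\sum_{a:(a,c)\in E_j}(x_a-t)_+^2,\qquad F'_{a,t}(x)=s_j^{-2}\sum_{c:(a,c)\in E_j}(t-x_c)_+^2,$$
and let $G_j=\sum_cF_{c,l^j_c}+\sum_aF'_{a,u^j_a}$. The round has three steps.

1. Add $wG_j$ to the potential, and draw $O(L)$ independent samples from the resulting model.
2. Say that $t$ *passes* for $c$ if the lower and upper sample quartiles of $F_{c,t}$ satisfy $q_3>20L(q_3-q_1)$. The value $l_c^j$ passes by convention, and $l^j_c+1$ fails. By binary search in $l^j_c+d^{-6}\mathbb N$, find a passing $t$ such that $t+d^{-6}$ fails. Make $t$ the lower wall of $c$. Update the upper walls symmetrically using $F'$.
3. Let $E_{j+1}$ consist of the pairs in $E_j$ with $u^{j+1}_a-l^{j+1}_c\le s_{j+1}$. Every other pair in $E_j$ is *retired* and receives the *separator* $t_{ac}=(l^j_c+u^j_a)/2$.

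Apart from drawing the samples, a round takes time $\tilde O(d^2)$.

**Lemma 3.9.** With high probability in each round, the new walls remove probability at most $d^{-10}$ and the price remains at most $2h$.

*Proof.* We use induction on $j$. Since $G_0\le1$, the first addition raises the price by at most $1$. Let $\nu$ be the model after step 1 of round $j$, and suppose its price is at most $2h$.

*Variances.* Choose any $t_c\ge l^j_c$ for each $c$. Along a line, at position $y$, the derivative of $F_{c,t_c}$ is $2(y-t_c)_+/s_j^2$ if the active element $a$ has $(a,c)\in E_j$, and zero otherwise. In the first case $y\le u_a^j\le l_c^j+s_j$. So a jump changes $F_{c,t_c}$ by no more than it changes $F_{c,l_c^j}$, and that change is at most $1$.

The ramps of every $wF_{c,l^j_c}$ belong to $V$. Hence the squared changes, summed over $c$, are at most $w^{-1}\int_p^qA$. Lemma 3.8 and (1) give
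$$\sum_c\operatorname{Var}_\nu F_{c,t_c}\le\frac12\,(d+36\theta^2h)\,\frac2{\theta w}=\frac{37d}{\theta w}.\tag{4}$$

*Passing walls are safe.* There are $O(d^7)$ candidate functions. By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability all their empirical distribution functions are uniformly within $0.05$ of the true ones. Assume this event.

Suppose $t>l^j_c$ passes, and let $\Phi$ be the distribution function of $F_{c,t}$. Since $F_{c,t}$ is convex and $\nu$ is log-concave, $\Phi$ is log-concave by Prékopa's theorem. We have $\Phi(y)\le0.3$ for $y<q_1$, and $\Phi(q_3)\ge0.7$. Concavity of $\ln\Phi$ gives $\Phi(0)\le(3/7)^{q_3/(q_3-y)}$ for $0<y<q_1$. Letting $y\uparrow q_1$ gives
$$\Phi(0)\le(3/7)^{20L}\le d^{-16}.$$
If $x_c\le t$, then $F_{c,t}(x)=0$. So the new lower walls, and symmetrically the new upper walls, together remove probability at most $2d^{-15}$.

*The next ramps are cheap.* By Chebyshev's inequality, both quartiles are within $\sqrt5$ standard deviations of the mean. At a failing value, therefore,
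$$\mathbb E_\nu F_{c,t}=O(L)\sqrt{\operatorname{Var}_\nu F_{c,t}}.$$
Lowering $t$ by $d^{-6}$ increases $F_{c,t}$ by at most $2d^{-5}/s_j\le1/d$. Halving $s_j$ costs a factor $4$, and conditioning on the new walls costs a factor at most $2$. Dropping pairs and tightening walls only decrease these functions.

Apply (4), its mirror image for $F'$, and Cauchy–Schwarz. Under the new walls,
$$w\,\mathbb EG_{j+1}=O\Big(wL\sqrt{d\cdot\frac d{\theta w}}+w\Big)=O(hL^{-3/2}).$$
Over $O(L)$ rounds the price rises by $O(h/\sqrt L)\le h$. ∎

The level ends by separating the pairs left in $E_J$ and preparing the next level.

**Lemma 3.10.** Given one sample from the model left by the rounds, we can find in time $\tilde O(d^2)$ a sum $U$ of ramps and a box $D$ such that the following hold with high probability. After $U$ is added, $D$ has probability at least $1-d^{-10}$. Imposing $D$ then separates every pair in $E_J$ and gives (a)–(c) for level $i+1$.

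*Proof.* Call the model $\nu$ and the sample $x^*$. The guard is $d^9$-Lipschitz, so $V$ is $1/\delta$-Lipschitz. Divide $[0,1]$ into *cells* of width $\delta d^{-20}$, and let $\rho=\delta d^{-40}$. Call $x^*$ *generic* if its coordinates lie in distinct cells and are farther than $\rho$ from the cell ends.

The polytope $\Omega$ is a union of simplices, each obtained by fixing a cube of the $\delta$-grid and an order of the fractional parts of $x/\delta$. On each simplex, $\nu$ is within a factor $e$ of uniform. Under the uniform law, these fractional parts are the order statistics of $d$ independent uniforms. So $x^*$ is generic with probability $1-O(d^{-18})$.

*Choosing the box.* Let $n=\lfloor d/h\rfloor+1$. We form a set $S=S_0\cup S_1\cup S_2$.

- $S_0$ contains the elements $a$ for which $x^*_a$ is within $d^{-3}$ of a wall of $a$.
- To build $S_1$, scan the elements in decreasing order of $x^*$. If $a$ has at least $n$ unmarked parents, put $a$ in $S_1$ and mark those parents.
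- $S_2$ is built symmetrically, using children.

Let $D$ be the intersection of the current walls with the following constraints.

1. Each $a\in S$ stays in the cell of $x^*_a$. Its parents stay above that cell, and its children stay below it.
2. Each $a\notin S$ stays at least $d^{-3}$ inside its current walls.
3. Each element with at least $n$ parents stays below the $n$th smallest of the lower bounds that item 1 gives its parents. A missing bound counts as $0$. The symmetric constraint is imposed using children.

The point $x^*$ satisfies items 1 and 2. It also satisfies item 3. Indeed, after $a$ is scanned, fewer than $n$ of its parents are unmarked, and each marked parent has a child $b\in S$ with $x_b^*\ge x_a^*$.

Items 1 and 2 separate every pair in $E_J$. Item 3 leaves each element at most $d/h$ unseparated parents and at most $d/h$ unseparated children, which is (b) for the next level.

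*Its price.* Each addition to $S_1$ marks at least $n$ new elements, so $|S_1|\le h$. Likewise $|S_2|\le h$. Under $\pi$, any $k$ given elements all qualify for $S_0$ with probability at most $(4d^{-2})^k$. Hence $\mathbb E_\pi e^{|S_0|}\le(1+8d^{-2})^d\le2$. Since $\nu\le e^{2h}\pi$, with high probability $|S_0|\le2h+10L$, and so $|S|\le5h$.

Let $D^-$ be $D$ with all sides moved inward by $\rho$. The sides of $D$ are cell ends, so $x^*\in D^-$. The box is determined by $S$ and the cells of its elements, which leaves $e^{O(hL^2)}$ possibilities. A union bound over the possible boxes of small measure shows that, with high probability, $\nu(D^-)\ge e^{-O(hL^2)}$.

Take $U(x)=(d/\rho)^2\operatorname{dist}(x,D^-)^2$, which is a sum of $2d$ ramps. It vanishes on $D^-$, so it raises the price by $O(hL^2)$. Outside $D$ we have $U\ge d^2$, so the new probability of being outside $D$ is at most $e^{-d^2+O(hL^2)}\le d^{-10}$. The final price is $O(hL^2)\le hL^3$, which is (a). On $D$, the function $U$ is $2d^{43}/\delta$-Lipschitz, which gives (c). ∎

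We can now show how the guard speeds up later jumps. We store the breakpoints of each $V_a$ in sorted order with prefix sums, and keep the jump rates in a binary tree. Evaluating $V_a$, inverting an integrated hazard for one active element, and choosing the next jumping element then take time $O(L)$ each. The remaining cost is finding which parent or child a slide meets next.

**Lemma 3.11.** Suppose a level started with (b) and ended with $E_J$ separated. In all later models, charge a jump $\Delta+w^{-1}\int_p^qA\,dt$, using that level's $\Delta$ and $w$. Then any sequence of jumps can be simulated in time $\tilde O(d^2+\text{total charge})$.

*Proof.* A slide changes its active element only across an unseparated cover, and every unseparated pair has been retired. We maintain a set of *live* pairs, initially the retired ones. Each element keeps its live parents and its live children in lists sorted by separator. For a live pair $(a,c)$, we store $c$ in a min-heap at $a$ when $x_c<t_{ac}$. We store $a$ in a max-heap at $c$ when $x_a>t_{ac}$. Heaps are keyed by current value. Initialization takes time $\tilde O(d^2)$.

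To slide $a$ up, draw the point at which the hazard or the wall would stop it. Let $y$ be the smaller of this point and the minimum of its heap. Scan its live parents $c$ in increasing order of $t_{ac}$ while $t_{ac}\le y$, replacing $y$ by $\min(y,x_c)$. Parents outside the heap have $x_c\ge t_{ac}$. So the final $y$ is where $a$ stops, and it is at least every scanned separator. Sliding down is symmetric.

We perform a jump by sliding to $p$, then to $q$, then to the destination, updating the heaps as we go. Say that a live pair $(a,c)$ is *touched from below* if $a$ is active at a position at least $t_{ac}$. It is *touched from above* if $c$ is active at a position at most $t_{ac}$. Every scanned pair, heap update, and change of active element involves a touched pair. The jump therefore costs $O(L)$, plus $O(L)$ per touched pair.

If several pairs with the same $c$ are touched from below, their lower elements form a chain. Only the highest can be a cover, so we permanently delete the others. We do the same for pairs touched from above. There are at most $d^2$ deletions in total. By symmetry, it remains to count the distinct $c$ that occur in pairs touched from below.

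Let $(a,c)$ be such a pair, retired in round $j$. Then $u^j_a-l^j_c>s_j/2$, so $t_{ac}>l_c^j+s_j/4$. Suppose $b\preceq a$ is active at a position above $l^j_c$. Then $u_b^0>l_c^0$, so $(b,c)\in E_0$. Moreover $u^k_b\le u^k_a$ in every round $k$, so $(b,c)\in E_j$. There are two cases.

- If $p>l_c^j$, then $c$ is paired in $E_0$ with the element active at $p$. There are at most $\Delta$ such $c$.
- Otherwise $[p,q]$ contains $[l^j_c,\,l^j_c+s_j/4]$. On this interval the ramps of $wF_{c,l^j_c}$ contribute $w/16$ to $\int_p^qA$. Distinct $c$ use distinct ramps, so there are at most $16w^{-1}\int_p^qA$ such $c$. ∎

### 3.5 Building the Ladder

Starting from $\pi$, run all the levels. Then apply the construction of Lemma 3.10 once more, with $S=P$ and the next value of $\delta$. We call this the *final stage*. By the same proof, with high probability it raises the price by $O(dL^2)$ and its walls remove probability at most $d^{-10}$.

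The last model lives on a product $D$ of cells. There the earlier potential varies by at most $1$, and $U$ vanishes on at least half the volume. So the last model can be sampled exactly by $O(1)$ expected trials of rejection from the uniform distribution on $D$.

Each update of the walls becomes one rung. Each addition of ramps is spread over several rungs by the next lemma, proved in Appendix A.

**Lemma 3.12.** Suppose $0\le U\le e^{O(L^2)}$ and adding $U$ raises the price by at most $b$, where $1\le b\le d^2$. There is a schedule $V+\beta U$, with $\beta$ increasing from $0$ to $1$ in $\tilde O(b)$ steps, for which $r_k\le2$ and $\sum_k(\mathbb Er_k^2-1)=O(\eta/L^3)$. The schedule depends only on $b$ and $d$.

We use $b=hL^6$ within a level, and the last level's value of $b$ in the final stage. Rungs of level 1 use the slide process with $\theta=1$ and charge $d$ per jump. Such a jump takes time $\tilde O(d)$ by sorting and scanning the coordinates. Every later rung uses the $\theta$ of the most recently finished level, with the charges of Lemma 3.11.

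Whenever the construction needs a sample, it descends the ladder built so far, starting as in Coin$(\sigma_0)$. It fails if a descent has weight zero or charge above $B$, or if some $x^*$ is not generic.

**Theorem 3.13.** For every $d$-element poset, an exactly uniform linear extension can be sampled in expected time $\tilde O(d^2)$. The same bound holds for sampling $\mathcal O(P)$ uniformly and for running the $\varepsilon$-DP mechanism of Lemma 3.1.

*Proof.* We check the hypotheses of Lemma 3.6.

*The ladder is usable.* Whenever the construction does not fail, properties (b) and (c) and the separation of $E_J$ hold regardless of the quality of the samples. The final box lies in every $\Omega$, so all rungs are models. There are $\tilde O(d)$ rungs, and each needs time $\tilde O(d)$ to update the weight and jump rates. The breakpoint tables are built once for each of the $O(L^2)$ additions of ramps. Lemma 3.11 and the sampler for the last model now give usability. The construction makes $O(L^3)$ descents, so it also takes expected time $\tilde O(d^2)$.

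*The ladder is usually good.* Suppose the high-probability conclusions of Lemmas 3.9 and 3.10, and of the final stage if reached, have held so far. Lemma 3.12 and the bounds for wall updates give $r_k\le2$ and
$$\sum_k(\mathbb Er_k^2-1)=O(L^2)\cdot O(\eta/L^3+d^{-10})\le\eta.$$

Level 1 has $\tilde O(1)$ rungs, each with stationary charge rate $\tilde O(d^2)$. Now consider the rungs that use the guard of a level with parameter $h$. There are $\tilde O(h)$ of them, and each has price $\tilde O(h)$. By (1), each has stationary charge rate at most
$$\big(d+18\theta^2\,\tilde O(h)\big)\Big(\Delta+\frac2{\theta w}\Big)=\tilde O(d\theta^2)=\tilde O(d^2/h).$$
The total expected charge is $\tilde O(d^2)$, which is at most $\eta B$ for large $C_0$. So the ladder built so far is good.

By Lemmas 2.4 and 3.5, the next descent therefore finishes and can be coupled with an independent exact sample, except with probability $O(\eta)$. A union bound over all samples and rounds bounds the probability of any failure by $O(L^3\eta+L^2d^{-10})<1/2$. ∎

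**Algorithm 1: Linear Extension Sampler**

1. **Input:** a poset $P$. Compute any linear extension $\sigma_0$.
2. For each level, learn the guard (Lemma 3.9) and impose the box (Lemma 3.10). Then run the final stage.
3. Let $\tilde z$ be the weight of one descent. Call Propose and Coin$(\sigma_0)$. If the attempt does not pass, return to step 2.
4. Call Propose until it returns some $\sigma$.
5. With probability $g(\sigma_0)/(2g(\sigma))$, **return** $\sigma$ (Lemma 3.6). Otherwise return to step 4.

### 3.6 Insertion Is Biased and Quadratic Time Is Necessary

We close with two negative results. An *extended bipartition* splits $P$ into an ordered pair of subsets and chooses a linear extension of each. Extended bipartitions index an equal-volume triangulation of the induced norm ball of $P$ with a root added [CFS17, JRY24]. Lemma 3.14 of [JRY24] samples one by removing a maximal element, recursing, and reinserting that element at a uniformly chosen valid position.

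**Lemma 3.14.** On the poset with relations $p_1\prec p_3$, $p_2\prec p_3$, and $p_2\prec p_4$, this procedure is not uniform for any fixed removal order. The resulting mechanism is not $\varepsilon$-DP for small $\varepsilon$.

*Proof.* Grouping by the size of the first subset gives $5+10+14+10+5=44$ extended bipartitions. Each arises from a single sequence of insertions, and each insertion has at most five valid positions. Its probability is thus the reciprocal of an integer not divisible by $11$, and so differs from $1/44$.

On the cone over each simplex, the noise density is a constant multiple of $e^{-\varepsilon\|x\|}$. Two cones sharing a facet must have different constants, say with ratio $\kappa>1$. Choose a record $v$ not parallel to that facet. Far from the origin, there is an open set of $x$ for which $x$ lies in one cone and $x+v$ lies in the other. The densities at these two points differ by a factor of at least $\kappa e^{-\varepsilon}$. This exceeds $e^\varepsilon$ when $\varepsilon<\frac12\ln\kappa$. ∎

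**Theorem 3.15.** Every exact sampler of linear extensions reads at least $\binom d2$ matrix entries, almost surely, when $P$ has no relations.

*Proof.* Suppose that, with positive probability, it lists $a$ before $c$ without reading whether $c\prec a$. It then does the same on the poset whose only relation is $c\prec a$, where that output is invalid. ∎

## 4 Discussion

Theorems 3.13 and 3.15 determine the complexity of exactly sampling a linear extension from its order matrix, up to logarithmic factors. Our powers of $\log d$ are large, and we make no claim of practical speed. The algorithm also uses exact real arithmetic, and we have not analyzed its bit complexity.

It remains open to sample the poset ball itself in nearly quadratic time, which would remove the factor of two in Lemma 3.1. Our slides rely on each facet of the order polytope involving at most two coordinates. A facet of the poset ball can involve a whole chain.

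## A Sampler Proofs

**Proof of Lemma 2.4.** Each $U_j$ is a bijection. For uniform $\sigma$, Lemma 2.3 and the chain rule for entropy give
$$\operatorname{Ent}(f^2)\le d\,\mathbb E_\sigma\operatorname{Ent}_j\big[f^2(U_j^{-1}\sigma)\big].$$
The uniform measure on $d$ points satisfies $\operatorname{Ent}(f^2)\le O(L)\operatorname{Var}f$ [DS96]. Moreover, $\mathbb E_\sigma\operatorname{Var}_jf(U_j^{-1}\sigma)$ is the Dirichlet form of the symmetric kernel $\mathsf K\mathsf K^*$. This kernel therefore has log-Sobolev constant $\lambda=\Omega(1/(dL))$.

By [DS96], a reversible chain run in continuous time has pointwise relative error at most $\zeta$ after time $O(\lambda^{-1}(\ln\ln(3/\pi_{\min})+\ln(1/\zeta)))$, where $\pi_{\min}$ is its least stationary probability. Here $\pi_{\min}\ge1/d!$, so time $O(dL^2)$ suffices. Each step costs $O(d)$. ∎

**Proof of Lemma 3.5.** We have $W/z=\prod_kr_k(x_k)$. Multiplying the law of the descent by $r_0(x_0)$ makes its first segment stationary for $\mu_1$. That segment may then be generated backward from $x_1\sim\mu_1$. Repeating with $r_1,r_2,\dots$ gives the law of the ascent.

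Now let the ladder be good. Each segment contracts mean-zero functions in $L^2$ by a factor $\kappa=e^{-20L}$. Let $\xi_k$ be the density, relative to $\mu_k$, of the measure $\mathbb E[\prod_{j<k}r_j(x_j)^2;\,x_k\in\cdot\,]$. Then $\xi_{k+1}$ is the image of $r_k\xi_k$ under the next segment. The mean $m_k$ and standard deviation $e_k$ of $\xi_k$ thus satisfy
$$m_{k+1}\le m_k\,\mathbb E_{\mu_k}r_k^2+4e_k,\qquad e_{k+1}\le3\kappa(m_k+e_k).$$
By induction, $e_k\le9\kappa$ and $m_k\le e^\eta(1+36k\kappa)$. So $W/z$ has mean $1$ and variance $O(\eta)$, and Chebyshev's inequality gives the claim about $W$.

For the remaining claims, we discard some runs so that the surviving law of $x_k$ is at most $\mu_k$. Suppose this holds at $k$.

First discard the runs with $r_k(x_k)<1/2$. By Chebyshev's inequality, they have mass at most $4(\mathbb E_{\mu_k}r_k^2-1)$. What survives is at most $2\mu_{k+1}$, so its expected charge in the next segment is at most twice the stationary value.

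After that segment, the surviving density is within $2\kappa$, in $L^1(\mu_{k+1})$, of a constant that is at most $1$. Discard the excess over $1$, which completes the induction.

In total we discard mass $O(\eta)$, which proves the total variation bound. Markov's inequality bounds the probability that a surviving run has charge above $B$ by $2\eta$. ∎

**Proof of Lemma 3.12.** Let $\tau=\eta/(L^3b)$. After $\beta=0$, use the values $\beta_k=(1+\tau)^{k-n}$ for $0\le k\le n$. Choose $n=\tilde O(b)$ so that $\beta_0U\le\tau$. The first step then has $r\le e^\tau$.

Let $\phi(\beta)$ be the price increase from adding $\beta U$. It is concave and increasing, with $\phi(0)=0$. Hence $\beta\phi'(\beta)\le b$ for $\beta\le1$, and
$$r_k\le e^{\phi(\beta_{k+1})-\phi(\beta_k)}\le e^{\tau b}\le2.$$
Extending the geometric sequence by one term, we also have
$$\ln\mathbb Er_k^2=2\phi(\beta_{k+1})-\phi(\beta_k)-\phi(2\beta_{k+1}-\beta_k)\le\tau\beta_k\big(\phi'(\beta_k)-\phi'(\beta_{k+2})\big).$$
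Sum by parts and use $(\beta_k-\beta_{k-2})\phi'(\beta_k)\le\phi(\beta_k)-\phi(\beta_{k-2})$. The sum is at most $4\tau b=4\eta/L^3$. ∎

**Lemma A.1.** For every model $\nu$ and bounded mean-zero $f$, there is a field $v\in H^1(\Omega;\mathbb R^P)$ with zero normal trace that satisfies (3).

*Proof.* We follow the approximation argument for convex domains in [G85]. Choose smooth convex bodies $\Omega_n\downarrow\Omega$ and mollifications $V_n$ of $V$. Choose smooth $f_n\to f\mathbf 1_\Omega$ in $L^2$ with $\int_{\Omega_n}f_ne^{-V_n}=0$. Solving the Neumann problem on $\Omega_n$ gives a smooth gradient field $v_n$, tangent to the boundary, with $\operatorname{div}v_n-\nabla V_n\cdot v_n=f_n$.

The weighted Reilly formula [KM17] states that
$$\int_{\Omega_n}f_n^2e^{-V_n}=\int_{\Omega_n}\big(\|\nabla v_n\|_F^2+v_n^\top\nabla^2V_n\,v_n\big)e^{-V_n}+\int_{\partial\Omega_n}\mathrm{II}(v_n,v_n)\,e^{-V_n},$$
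where $\mathrm{II}$ is the second fundamental form. By convexity, every term on the right is nonnegative.

The domains are convex with bounded diameter, and the $V_n$ are uniformly bounded on them. So their Poincaré constants are uniformly bounded, and hence so are the norms $\|v_n\|_{L^2(\Omega_n)}$. A subsequence of $v_n$ therefore converges to some $v$, weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. Since $\nabla^2V_n\to\nabla^2V$ boundedly almost everywhere, lower semicontinuity gives the inequality in (3).

Finally, for every smooth $\psi$ on $\mathbb R^P$,
$$\int_{\Omega_n}v_n\cdot\nabla\psi\,e^{-V_n}=-\int_{\Omega_n}f_n\psi\,e^{-V_n}.$$
The contributions of $\Omega_n\setminus\Omega$ tend to zero by Cauchy–Schwarz. The limiting identity gives both the equation in (3) and the boundary condition. ∎
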